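# Constructing Solution Graphs of Cyclic AND/OR Graphs in Parallel

Claude

*Autonomous unpublished manuscript*

## Abstract

In an AND/OR graph with cycles, knowing which nodes are solvable does not yield a solution graph, because choices that are correct separately may together close a cycle. We show that these choices can be coordinated in polylogarithmic time whenever the graph is given explicitly and excludes a fixed minor. A deterministic algorithm with polynomially many processors constructs an acyclic solution graph below every solvable node in $O(\log^4 n)$ time, and in $O(\log^3 n)$ time for bounded genus. Its basis is a halving lemma: a derivation can be stopped near its middle by blocking a constant number of paths of a spanning tree. In contrast, finding a *minimal-cost* solution graph is P-hard even on acyclic planar graphs of treewidth at most three. This holds for the sum-cost criterion with unit arc costs, and for the max-cost criterion with arc costs in binary.

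## 1 Introduction

An AND/OR graph records how a problem reduces to subproblems, and a solution graph selects reductions that lead down to solved problems. The classical algorithms [Martelli and Montanari 1973; Nilsson 1980] assume that there are no cycles.

[Mahanti, Ghose and Sadhukhan 2003] gave a framework without this assumption. They observed that the union of solution graphs below the children of a node may contain a cycle. Their Sub-problem Composition Theorem repairs this by merging the graphs in order of priority, and their algorithm S1 settles the nodes one at a time. Both avoid cycles by acting sequentially.

We ask whether this is necessary. On unrestricted graphs, solvability is P-complete even without cycles [Goldschlager 1977]. The question therefore concerns classes, such as planar graphs, on which acyclic search can be done fast in parallel.

This paper makes the following contributions.

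1. For explicitly given AND/OR graphs that exclude a fixed minor, we construct acyclic solution graphs below all solvable nodes in NC (Theorem 5.2). No embedding is needed. This covers every minor-closed class except the class of all graphs.

2. We prove a Halving Lemma (Lemma 5.1), which reduces this construction to $O(\log n)$ rounds of solvability tests. It applies to arbitrary monotone local rules. One consequence is an NC algorithm for orienting a planar graph acyclically with out-degree at most 5.

3. We prove that finding a minimal-cost solution graph is P-hard on acyclic planar graphs of treewidth at most three (Theorem 6.1). Unit arc costs suffice for sum-cost, and binary arc costs for max-cost.

## 2 Definitions and Previous Work

### 2.1 Definitions

An AND/OR graph $G$ is a finite directed graph on $n$ nodes. Each internal node is an AND node or an OR node, and each leaf is terminal or nonterminal. A *solution graph* below $v$ is an acyclic subgraph, all of it reachable from $v$, in which:

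- each internal OR node keeps one outgoing arc;
- each AND node keeps all its outgoing arcs;
- every leaf is terminal.

Following [Mahanti, Ghose and Sadhukhan 2003], a node is of *type I* if it has a solution graph. It is of *type II* if it has none, but would have one if all leaves were terminal. Otherwise it is of *type III*.

Arcs have positive costs $c(u,v)$. In a solution graph, a leaf costs 0. An internal node $u$ costs the sum (*sum-cost*) or the maximum (*max-cost*) of $c(u,v)+\mathrm{cost}(v)$ over its kept arcs. The least cost of a solution graph below $v$ is $h^*(v)$.

Planarity, genus, treewidth and minors refer to the underlying simple undirected graph $U$, with node set $V$. For $C\subseteq V$, $U[C]$ is the induced subgraph and $N(C)$ is the set of neighbours outside $C$.

Parallel time is measured on a deterministic CRCW PRAM with polynomially many processors. NC means polylogarithmic time in this model. Components and spanning trees take $O(\log n)$ time [Shiloach and Vishkin 1982]. Constants, including the exponent of the number of processors, may depend on the excluded minor.

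### 2.2 Algorithms for Acyclic AND/OR Graphs

An acyclic AND/OR graph is a monotone circuit. Once it is evaluated, each solved OR node may choose any solved child. Evaluation is in NC for:

- planar circuits [Yang 1991; Delcher and Kosaraju 1995];
- circuits given with a toroidal embedding [Limaye, Mahajan and Sarma 2009];
- circuits of bounded genus whose inputs lie on boundedly many faces [Datta and Gupta 2022].

### 2.3 Algorithms for Cyclic AND/OR Graphs

The algorithms of [Knuth 1977; Chakrabarti 1994; Jiménez and Torras 2000; Mahanti, Ghose and Sadhukhan 2003] allow cycles but are sequential. For bounded treewidth, solvability is in NC as a special case of parity games [Fearnley and Schewe 2011]. For the square grid, the corresponding question for threshold rules was left open in [Goles, Montealegre and Perrot 2021]. We therefore prove the solvability test that we need in Section 4.

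### 2.4 Motivation for Current Work

Take the following example from [Mahanti, Ghose and Sadhukhan 2003]. The AND node $s$ has children $p,q$. The OR node $p$ has children $q,r$, and the OR node $q$ has children $p,r$. The only child of $r$ is a terminal leaf $t$. A solvability test approves the choice of $(p,q)$ and also the choice of $(q,p)$. Made together, these choices form a cycle.

Such gaps between testing and finding can be serious in parallel computation [Karp, Upfal and Wigderson 1988]. For planar perfect matching, the gap lasted some thirty years [Sankowski 2018; Anari and Vazirani 2020]. We close it for solution graphs by computing an order in which the nodes can be solved.

## 3 Framework for Parallel Search

### 3.1 Systems and Derivations

**Definition 3.1** A *system* $I$ on $U$ specifies, for each node $v$, which node sets *enable* $v$. Supersets of enabling sets are enabling, and whether $S$ enables $v$ depends only on the neighbours of $v$ in $S$. We assume that this can be tested in constant parallel time.

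**Definition 3.2** In a system:

i) a *seed* is a node enabled by $\emptyset$;

ii) a *derivation* is a sequence of distinct nodes, each enabled by the set of nodes before it;

iii) a set is *feasible* if it is the node set of a derivation;

iv) the *front* of $F$ is the set of nodes outside $F$ that $F$ enables, and $F$ is *closed* if its front is empty.

For disjoint $W,K\subseteq V$, the system $I[W\mid K]$ lives on $U[W]$. In it, $S$ enables $v$ if $S\cup K$ does so in $I$. Thus $K$ counts as solved and all other nodes outside $W$ are blocked.

**Lemma 3.1**

(a) *Every feasible set lies in every closed set. Exactly one set, $\mathrm{Sol}(I)$, is both feasible and closed.*

(b) *A derivation of $K$ followed by a derivation in $I[W\mid K]$ is a derivation in $I$. If $K\subseteq K'$ are feasible, then $\mathrm{Sol}(I[K'\setminus K\mid K])=K'\setminus K$.*

(c) *For every $W$, $\ \mathrm{Sol}(I)\cap W=\mathrm{Sol}(I[W\mid \mathrm{Sol}(I)\setminus W])$.*

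**Proof.** (a) Induction along a derivation gives the inclusion. A derivation that cannot be extended has a closed node set.

(b) The first claim is immediate. For the second, delete $K$ from a derivation of $K'$.

(c) The left side is closed in the restricted system. It is also feasible there, as we see by deleting the nodes outside $W$ from a derivation of $\mathrm{Sol}(I)$. □

### 3.2 Tree Decompositions

A *tree decomposition* assigns a set of graph nodes, called a *bag*, to each node of a tree. Every graph node and edge lies in some bag, and the bags containing a given node form a subtree. The intersection of two adjacent bags is an *adhesion set*. The *torso* of a bag $B$ is $U[B]$ with each adhesion set at $B$ made into a clique.

We use four standard facts:

- The bags that meet a connected set form a subtree.
- Every clique lies in a bag.
- For every node set $R$, some bag is *balanced for $R$*: after its removal, each component contains at most $|R|/2$ nodes of $R$.
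- Absorbing bags into adjacent bags that contain them leaves at most $n+1$ bags.

**Theorem 3.1** [Robertson and Seymour 2003] *For every $r$ there is $k\ge1$ such that every $K_r$-minor-free graph has a tree decomposition with adhesion sets of size at most $k$ and with the following property. Deleting a set of at most $k$ apex nodes from any torso leaves a graph $H_0\cup H_1\cup\dots\cup H_a$, $a\le k$, where:*

i) *$H_0$ is drawn without crossings in a surface of Euler genus at most $k$;*

ii) *the vortices $H_1,\dots,H_a$ are pairwise disjoint, and each is assigned a disc, the interiors of the discs being disjoint from each other and from $H_0$;*

iii) *the nodes $x_1,\dots,x_m$ shared by $H_0$ and a vortex lie in this order on the boundary of its disc, and the vortex has a path decomposition $P_1,\dots,P_m$ with $x_j\in P_j$ and $|P_j|\le k$.*

We call this a *structure decomposition*. It is used only in the analysis. From now on $U$ is $K_r$-minor-free, and
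$$b=(10k+3)(k+1),\qquad \ell=2\lceil\log_2(n+1)\rceil+2 .$$

Call a subtree of a tree *narrow* if at most two edges leave it. The next lemma is a standard form of centroid decomposition.

**Lemma 3.2** *In a tree with at most $n+1$ nodes, every narrow subtree $\tau$ can be given a pivot $x\in\tau$ and a rank in $\{1,\dots,\ell\}$ such that all components of $\tau-x$ are narrow and have smaller rank.*

**Proof.** If at most one edge leaves $\tau$, take a centroid as pivot. Otherwise take the node nearest to a centroid on the path joining the two leaving edges. All components are then narrow. One that avoids the centroid has at most half the size of $\tau$, and one that contains it has a single leaving edge. So the size halves within two steps. Let the rank be the depth of this recursion. □

### 3.3 Decomposing the Unsolved Region

**Definition 3.3** Let $T$ be a rooted tree and $Z$ a set of its nodes. For $v\in Z$, $\mathrm{up}_Z(v)$ is the longest initial part of the path from $v$ to the root that stays in $Z$. For $R\subseteq Z$, $\mathrm{up}_Z(R)$ is the union of these paths over $v\in R$.

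**Lemma 3.3** *Let $B$ be a bag of a structure decomposition and let $C\subseteq V$. Call the components of $U[C\setminus B]$ branches. Let $W\subseteq C$ be connected and contain no apex node of $B$, and let $T$ be a spanning tree of $U[W]$ with root $\rho$. Let $F\subseteq W$ be either empty, or connected with $\rho\in F$. Put $Z=W\setminus F$.*

*Then $U[Z]$ has a tree decomposition consisting of:*

i) *main bags, each of the form $\mathrm{up}_Z(R)$ with $|R|\le b$;*

ii) *for each branch $C'$ that meets $Z$, one leaf bag $(C'\cap Z)\cup Y$, where $Y$ is the adjacent main bag and $N(C')\cap Z\subseteq Y$.*

The proof is in the Appendix. Note that $T$ does not depend on $F$. An algorithm can therefore list all possible main bags without knowing $F$.

## 4 Algorithm PS1

PS1 computes $\mathrm{Sol}(I)$. It grows connected clusters of solved nodes and merges them in the manner of Borůvka's spanning tree algorithm. As in [Delcher and Kosaraju 1995], settled nodes are removed along the way. A cluster is grown by identifying the nodes that it cannot solve.

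**Definition 4.1** In a system on $U[W]$, a set $Z$ is an *$X$-trap* if no node of $Z\setminus X$ is enabled by $W\setminus(Z\cup X)$. A *trap* is an $\emptyset$-trap, that is, the complement of a closed set. By monotonicity, a union of $X$-traps is an $X$-trap.

**Definition 4.2** A *piece* is a connected set $C$ with $|N(C)|\le2k$. A piece is a component of $U-N(C)$, so there are polynomially many. PS1 keeps a table entry $E(C,D)\subseteq C$ for each piece $C$ and each $D\subseteq N(C)$. The entry is *exact* if it equals $\mathrm{Sol}(I[C\mid D])$.

**Definition 4.3** A *trace* on $W$ is specified by an entry $E(C',D')$ and a set $R$ of at most $2k$ nodes. It is $C'\cap W$ minus those components of $U[E(C',D')\cap W]$ that contain, or are adjacent to, a node of $R$.

### 4.1 Algorithm PS1

**PS1.1** Set every $E(C,D)=C$.

**PS1.2** Perform $\ell$ stages. In each stage, do the following in parallel for all entries $E(C,D)$ and all $A_1\subseteq A\subseteq C$ with $|A|\le k$.

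- **PS1.2.1** Let $K=\mathrm{Grow}(I[C\setminus A\mid D\cup A_1])$, using the table from the previous stage.
- **PS1.2.2** If $K\cup A_1$ is closed in $I[C\mid D]$, intersect $E(C,D)$ with it.

**PS1.3** Output the union of $E(C,\emptyset)$ over the components $C$ of $U$.

PROCEDURE Grow($J$)

**G1** Set $K=\emptyset$. Make each seed of $J$ a one-node cluster.

**G2** Repeat $\lfloor\log_2n\rfloor+1$ times:

- **G2.1** Compute $S^+=\mathrm{Extend}(J,K,S)$ for every cluster $S$. Let $M$ be the union of these sets and $P$ the front of $K\cup M$.
- **G2.2** The components of $U[M\cup P]$ that meet $P$ become the new clusters. Add the other components to $K$.

**G3** Return $K$.

PROCEDURE Extend($J,K,S$)

**E1** Delete $K$ from the graph of $J$, and let $W$ be the component containing $S$. Find a spanning tree $T$ of $U[W]$.

**E2** Obtain $J'$ from $J[W\mid K]$ by making the nodes of $S$ always enabled and all seeds outside $S$ never enabled.

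**E3** Let $\mathcal B$ consist of all unions of at most $b$ paths of $T$ and at most one trace on $W$.

**E4** Return the component of $U[W\setminus\mathrm{Trap}(J',\mathcal B)]$ that contains $S$.

PROCEDURE Trap($J',\mathcal B$)

**T1** Let $\mathcal X$ consist of all unions of at most two members of $\mathcal B$. Set $Z(X)=\emptyset$ for $X\in\mathcal X$.

**T2** Perform $\ell$ rounds. In each round, for all $X\in\mathcal X$ and $Y\in\mathcal B$ in parallel, form
$$Q=Y\cup\bigcup\{Z(X'):X'\in\mathcal X,\ X'\subseteq X\cup Y\},$$
and add $Q$ to $Z(X)$ if $Q$ is an $X$-trap.

**T3** Return $Z(\emptyset)$.

### 4.2 Working of PS1

Let the AND node $s$ have OR children $p$ and $q$. Let $p$ have children $s,t_1$ and let $q$ have children $s,t_2$, where $t_1,t_2$ are terminal.

Grow starts with clusters $\{t_1\}$ and $\{t_2\}$. For the first, Extend disables $t_2$, finds the trap $\{s,q,t_2\}$ and returns $\{t_1,p\}$. For the second it returns $\{t_2,q\}$. The front of their union is $\{s\}$, which joins them into one cluster. The next round moves this cluster into $K$.

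### 4.3 Analysis of PS1

**Lemma 4.1** *Trap returns a trap. This trap contains every trap $Z$ for which $U[Z]$ has a tree decomposition with all bags in $\mathcal B$.*

**Proof.** Each $Z(X)$ is a union of $X$-traps, which gives the first claim.

For the second, take such a decomposition with at most $n+1$ bags. For a narrow subtree $\tau$, let $Z_\tau$ be the union of its bags. Let $X_\tau$ be the union of the at most two bags just outside it. A node of $Z_\tau\setminus X_\tau$ occurs only in bags of $\tau$, so all its neighbours in $Z$ lie in $Z_\tau$. Hence $Z_\tau$ is an $X_\tau$-trap.

We show by induction that $Z_\tau\subseteq Z(X_\tau)$ after $\mathrm{rank}(\tau)$ rounds. Take $X=X_\tau$ and let $Y$ be the pivot bag. Every component $\tau'$ left by removing the pivot has $X_{\tau'}\subseteq X\cup Y$. So $Q\supseteq Z_\tau$ by induction.

It remains to check that $Q$ is an $X$-trap. Nodes of $Z_\tau\setminus X$ satisfy the condition by monotonicity. Any other node of $Q\setminus X$ lies outside $X\cup Y$. It therefore lies in some $Z(X')\setminus X'$ with $Z(X')\cup X'\subseteq Q\cup X$, and satisfies the condition too.

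Taking $\tau$ to be the whole tree proves the lemma. □

A trap of $J'$ avoids $S$, so step E4 is always well defined.

Fix a structure decomposition of $U$ with at most $n+1$ bags. Call a system $J$ on $U[C\setminus A]$ *prepared* if some bag $B$ satisfies two conditions:

- the apex set of $B$ meets $C$ exactly in $A$;
- for each component $C'$ of $U[C\setminus B]$, the set $\mathrm{Sol}(J)\cap C'$ is a current entry $E(C',D')$.

**Lemma 4.2** *Let $J$ be prepared, let $K\subseteq\mathrm{Sol}(J)$, and let $S\subseteq\mathrm{Sol}(J)\setminus K$ be connected. Then:*

(a) *$S^+\subseteq\mathrm{Sol}(J)\setminus K$;*

(b) *every node in the front of $K\cup S^+$ is already enabled by $K$.*

**Proof.** (a) Let $F$ be the component of $U[\mathrm{Sol}(J)\setminus K]$ containing $S$. Suppose that $F$ enables a node $v\in W\setminus S$ in $J'$. Then $K\cup F$ enables $v$ in $J$ and $K$ does not. So $v$ is in $\mathrm{Sol}(J)$ and is adjacent to $F$, whence $v\in F$. Thus $Z=W\setminus F$ is a trap of $J'$.

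Root $T$ in $S$ and apply Lemma 3.3. We claim that $C'\cap Z$ is a trace for each branch $C'$. Let $E(C',D')=\mathrm{Sol}(J)\cap C'$. Each component of $U[E(C',D')\cap W]$ either lies in $F$, or is disjoint from $F$ and not adjacent to it.

If $F\subseteq C'$, let $R$ be one node of $F$. Otherwise let $R=F\cap N(C')$. In the latter case each component lying in $F$ has a neighbour in $R$, because $F$ is connected. In both cases the trace removes exactly $F\cap C'$, as claimed.

So all bags belong to $\mathcal B$. By Lemma 4.1 the returned trap contains $Z$, and $S^+\subseteq F$.

(b) Suppose that $v\notin K\cup S^+$ is enabled by $K\cup S^+$ but not by $K$. Then $v$ is adjacent to $S^+$, and $S^+$ enables it in $J'$. So $v$ lies outside the returned trap, and hence in $S^+$. This is a contradiction. □

**Lemma 4.3** *If $J$ is prepared, Grow returns $\mathrm{Sol}(J)$.*

**Proof.** The following conditions hold after step G1:

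- $K\subseteq\mathrm{Sol}(J)$;
- the clusters are connected subsets of $\mathrm{Sol}(J)\setminus K$;
- the clusters cover the front of $K$.

Lemma 4.2(a) preserves the first two. The new $K$ lies between the old $K$ and $K\cup M$. Its front therefore lies in $M\cup P$, and hence in the new clusters.

Let $v\in P$. Since $v$ lies in no old cluster, $K$ does not enable it. By Lemma 4.2(b), no single $K\cup S^+$ enables it either. So $v$ has neighbours in $S^+$ for at least two clusters $S$.

Each new cluster thus contains two old ones, and the number of clusters at least halves. At the end none remains. Then $K$ is closed and equals $\mathrm{Sol}(J)$. □

**Theorem 4.1** *On a $K_r$-minor-free graph, PS1 computes $\mathrm{Sol}(I)$ in $O(\log^3n)$ time. For bounded genus, one stage suffices and the time is $O(\log^2n)$.*

**Proof.** An intersection of closed sets is closed. So each entry always contains its exact value.

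For a narrow subtree $\tau$ of the structure decomposition, let $V_\tau$ be the set of nodes that occur only in bags of $\tau$. Then $N(V_\tau)$ lies in at most two adhesion sets, so the components of $U[V_\tau]$ are pieces. We show by induction that their entries are exact after $\mathrm{rank}(\tau)$ stages.

Let $C$ be such a component, let $D\subseteq N(C)$, and put $L=\mathrm{Sol}(I[C\mid D])$. Let $B$ be the pivot bag, $A$ the set of its apex nodes in $C$, and $A_1=A\cap L$. By Lemma 3.1(c), the system $J=I[C\setminus A\mid D\cup A_1]$ has $\mathrm{Sol}(J)=L\setminus A$.

Each component $C'$ of $U[C\setminus B]$ is a component of some $U[V_{\tau'}]$, where $\tau'$ has smaller rank. By induction and Lemma 3.1(c),
$$\mathrm{Sol}(J)\cap C'=E\bigl(C',\,N(C')\cap(D\cup L)\bigr).$$
So $J$ is prepared. Grow returns $L\setminus A$, and step PS1.2.2 makes the entry exact. Taking $\tau$ to be the whole tree shows that the output is correct.

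All families have polynomial size, and a round of Trap takes constant time. Hence Extend takes $O(\log n)$ time and a stage takes $O(\log^2n)$. For bounded genus, a single bag is a structure decomposition, and it has rank 1. □

## 5 Algorithm PS2

PS2 takes a system with $\mathrm{Sol}(I)=V$ and returns a derivation of $V$. It finds a feasible set of intermediate size, and then orders that set and its complement in parallel.

Feasible sets are obtained by blocking nodes and calling PS1. The difficulty is that unblocking one node may take the solved set from almost nothing to almost everything. We show that the following polynomial family has no such jump.

**Definition 5.1** Number the nodes $1,\dots,n$. Let $J$ be a system on $U[W]$ and $T$ a spanning tree of $U[W]$. For $p\in W$ and $0\le i\le n$, let $J^{p,i}$ be the system in which nodes numbered above $i$ ignore $p$. That is, $S$ enables such a node in $J^{p,i}$ exactly when $S\setminus\{p\}$ enables it in $J$.

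A *candidate* is a set
$$\mathrm{Sol}\bigl(J^{p,i}[W\setminus X\mid\emptyset]\bigr),$$
where $X$ is a union of at most $3b+2$ paths of $T$. Every candidate is feasible in $J$.

### 5.1 Algorithm PS2

Call a set *medium* if its size is at least $n/4$ and less than $3n/4+1$. Here $n$ is the number of nodes in the current call.

**PS2.1** If $n<8$, find a derivation sequentially and return it.

**PS2.2** For every $A\subseteq V$ with $|A|\le k$, do the following in parallel.

- **PS2.2.1** Start from $K=\emptyset$ and alternate two moves: add $\mathrm{Sol}(I[V\setminus(K\cup A)\mid K])$ to $K$; then add one node of the front of $K$. Stop at the first move that brings the size to at least $n/4$. Let $K$ and $K'$ be the sets before and after that move. If $K'$ is medium, report it and skip the next two steps.
- **PS2.2.2** Let $s_1,\dots,s_m$ be the nodes of $K'\setminus K$ enabled by $K$. For $0\le j\le m$, compute
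$$L_j=K\cup\mathrm{Sol}\bigl(I[K'\setminus(K\cup\{s_{j+1},\dots,s_m\})\mid K]\bigr).$$
Take the first $j$ with $|L_j|\ge n/4$. Put $L=L_{j-1}$, $W=L_j\setminus L$ and $J=I[W\mid L]$.
- **PS2.2.3** Find a spanning tree of $U[W]$ and compute all candidates $F$ of $J$. Report each medium set $L\cup F$.

**PS2.3** Choose a reported set $M$. Run PS2 on $I[M\mid\emptyset]$ and $I[V\setminus M\mid M]$ in parallel. Return the concatenation of the two derivations.

### 5.2 Working of PS2

Consider the graph of Section 2.4, ignoring the size cut-off. Blocking the one-node path $\{q\}$ leaves the medium feasible set $\{t,r,p\}$. The two recursive calls return $t,r,p$ and $q,s$. Node $p$ now precedes $q$, which rules out the arc $(p,q)$ and with it the cycle.

### 5.3 Analysis of PS2

**Lemma 5.1 (Halving Lemma)** *Let $B$ be a bag of a structure decomposition of $U$ that is balanced for $V$. Let $W$ contain no apex node of $B$. Let $J$ be a system on $U[W]$ with exactly one seed $\rho$ and with $\mathrm{Sol}(J)=W$.*

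*Then, for every spanning tree $T$ of $U[W]$, there is a chain of candidates*
$$\emptyset=F_0\subseteq F_1\subseteq\dots\subseteq F_t=W$$
*in which each step adds at most $n/2+1$ nodes.*

We follow a derivation while guarding its front with tree paths. When too many paths are in use, we release a region of at most $n/2$ nodes and recover a third of them. Related ways of keeping few boundary paths appear in [Aigner and Fromme 1984; Thorup 2004]. The process is sequential, but the algorithm never runs it.

**Proof.** Root $T$ at $\rho$. In a derivation, every node other than $\rho$ has an earlier neighbour. So every nonempty feasible set is connected and contains $\rho$.

A *state* is a tuple $(F,p,i,R)$ such that, with $Z=W\setminus F$:

- $F$ is feasible in $J^{p,i}$;
- $R\subseteq Z$;
- the front of $F$ in $J^{p,i}$ lies in $\mathrm{up}_Z(R)$.

If $|R|\le3b+2$, then $F$ is a candidate. Indeed, for $X=\mathrm{up}_Z(R)$ it is both feasible and closed in $J^{p,i}[W\setminus X\mid\emptyset]$. We start from $(\emptyset,\rho,n,\{\rho\})$ and use two operations.

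**Advancing.** This operation adds at most one node to $F$ and at most one to $R$.

*Case I: $i<n$.* Replace $i$ by $i+1$, and add the node numbered $i+1$ to $R$ if it is in $Z$. The set $F$ stays feasible, and no other node can enter its front.

*Case II: $i=n$ and $F\ne W$.* Here $J^{p,i}=J$, so the front of $F$ contains some node $q$. Move to $(F\cup\{q\},q,0,R')$, where $R'$ is $R\setminus\{q\}$ together with the parent of $q$ if that parent exists and lies in $Z$.

The set $F\cup\{q\}$ is feasible in $J^{q,0}$, since $q$ can come last. All nodes now ignore $q$, so the new front is the old front without $q$. On each old path through $q$, the part below $q$ is still covered from its starting node. The part above $q$ is covered from the parent of $q$. So we have a state.

**Releasing.** This operation is applied when $|R|=3b+3$. It adds at most $n/2$ nodes to $F$ and restores $|R|\le3b+2$.

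Take the decomposition of $U[Z]$ given by Lemma 3.3 with $C=V$. We first find a main bag $Y=\mathrm{up}_Z(R_Y)$, with $|R_Y|\le b$, and a union $Q$ of components of $U[Z\setminus Y]$ such that
$$|Q|\le n/2,\qquad |R\setminus(Q\cup Y)|\le\tfrac23|R|. \tag{1}$$

*Case I: some branch $C'$ contains more than half of $R$.* Let $Y$ be the main bag adjacent to its leaf bag, and put $Q=(C'\cap Z)\setminus Y$. This is a union of components, since $N(C')\cap Z\subseteq Y$. Also $|C'|\le n/2$, since $B$ is balanced for $V$. Thus (1) holds.

*Case II: no branch contains more than half of $R$.* Take a bag balanced for $R$. If it is a leaf bag, the adjacent main bag is also balanced, because the only additional components lie inside one branch. So some main bag $Y$ is balanced for $R$.

Divide the components of $U[Z\setminus Y]$ into two groups, each containing at most $2|R|/3$ nodes of $R$. To do so, fill one group in decreasing order of the number of $R$-nodes, until it holds at least $|R|/3$ of them or no component remains. Let $Q$ be the group with fewer nodes. Again (1) holds.

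Keeping $p$ and $i$, now put
$$F'=F\cup\mathrm{Sol}\bigl(J^{p,i}[Q\mid F]\bigr),\qquad R'=R_Y\cup\bigl(R\setminus(Q\cup Y)\bigr),\qquad Z'=W\setminus F'.$$
Then $F'$ is feasible in $J^{p,i}$, and $|R'|\le b+2(b+1)=3b+2$. Also $R'\subseteq Z\setminus Q\subseteq Z'$.

Let $v$ be in the front of $F'$. We must show that $v\in\mathrm{up}_{Z'}(R')$. By the definition of $F'$, we have $v\notin Q$. If $v\in Y$, then $v\in\mathrm{up}_{Z'}(R_Y)$, because $Y\subseteq Z'$.

Otherwise $v$ has no neighbour in $Q$, so it was already in the front of $F$. Hence $v\in\mathrm{up}_Z(u)$ for some $u\in R$. The tree path from $u$ to $v$ avoids $Y$, since an upward path in $Z$ that enters $Y$ stays in $Y$. This path therefore lies in the component of $v$ in $U[Z\setminus Y]$, which is disjoint from $Q$. So $u\in R'$ and $v\in\mathrm{up}_{Z'}(u)$. We again have a state.

**The chain.** Advance repeatedly, releasing whenever $|R|$ reaches $3b+3$. Record $F$ after each advance and the release that follows it, if any. Every recorded set is a candidate, and each adds at most $n/2+1$ nodes to the previous one. The set $F$ never shrinks, and it grows at least once in every $n+1$ advances. So it reaches $W$. □

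**Lemma 5.2** *Step PS2.2 reports at least one set, and every reported set is feasible.*

**Proof.** All sets formed in step PS2.2.1 are feasible, by Lemma 3.1(b). While $K\neq V$, the front of $K$ is nonempty. If the last move added a single node, then $K'$ is medium. So if step PS2.2.2 is reached, the last move was of the first kind and $K'\setminus K$ avoids $A$.

The sets $L_j$ form a chain of feasible sets from $K$ to $K'$. Thus $\mathrm{Sol}(J)=W$ by Lemma 3.1(b). A seed of $J$ is a node of $K'\setminus L_{j-1}$ enabled by $L_{j-1}$, so it is one of $s_j,\dots,s_m$. Of these, only $s_j$ can lie in $W$. Hence $J$ has exactly one seed, and $U[W]$ is connected. Every $L\cup F$ is feasible, again by Lemma 3.1(b).

Finally, let $A$ be the apex set of a bag balanced for $V$. Either $K'$ is reported or Lemma 5.1 applies. In the latter case $|L|<n/4\le|L\cup W|$. So $L\cup F$ is medium for the first $F$ in the chain with $|L\cup F|\ge n/4$. □

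### 5.4 Complexity Analysis and Consequences

**Theorem 5.1** *For a system on a $K_r$-minor-free graph, a derivation of $\mathrm{Sol}(I)$ can be computed in $O(\log^4n)$ time. For bounded genus the time is $O(\log^3n)$.*

**Proof.** Compute $\mathrm{Sol}(I)$ by PS1 and run PS2 on $I[\mathrm{Sol}(I)\mid\emptyset]$. Correctness follows from Lemmas 5.2 and 3.1(b).

The recursive calls work on disjoint induced subgraphs with at most $7n/8$ nodes. These subgraphs stay in the class, and the depth of recursion is $O(\log n)$.

In step PS2.2.1, every move of the second kind adds a node of $A$. So that step makes at most $k+1$ calls to PS1. Steps PS2.2.2 and PS2.2.3 each make one parallel round of polynomially many calls. Theorem 4.1 now gives the bounds. □

**Theorem 5.2 (Main Theorem)** *Fix $r$. Given a $K_r$-minor-free AND/OR graph, possibly with cycles, one can compute the type of every node and a solution graph below every type-I node in $O(\log^4n)$ time with polynomially many processors. For bounded genus, including planar graphs, the time is $O(\log^3n)$.*

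**Proof.** Define a system in which terminal leaves are seeds and nonterminal leaves are never enabled. A set $S$ enables an internal OR node $v$ if $S\setminus\{v\}$ contains a child of $v$. It enables an AND node $v$ if $S\setminus\{v\}$ contains all its children.

Listing a solution graph from the leaves upward gives a derivation. So all type-I nodes lie in $\mathrm{Sol}(I)$.

Conversely, compute a derivation of $\mathrm{Sol}(I)$. At each of its internal OR nodes, mark the arc to the child that occurs earliest. At each of its AND nodes, mark all arcs. Marked arcs point backward in the derivation, so they form no cycle. The marked subgraph reachable from any node of $\mathrm{Sol}(I)$ is therefore a solution graph.

A second run, with all leaves as seeds, separates type II from type III. □

**Corollary 5.1** *Assume $\mathrm P\ne\mathrm{NC}$. On a minor-closed class, solution graphs can be constructed in NC if and only if the class is not the class of all graphs.*

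**Proof.** Any other minor-closed class excludes some $K_r$. On all graphs, solvability is P-hard [Goldschlager 1977]. □

**Corollary 5.2** *For fixed $r$, an acyclic orientation of a $K_r$-minor-free graph with the least possible maximum out-degree can be found in NC. For planar graphs this out-degree is at most 5.*

**Proof.** Let $S$ enable $v$ when at most $d$ neighbours of $v$ lie outside $S$. Derivations of $V$ are exactly the orders in which each node has at most $d$ later neighbours. The least workable $d$ is bounded in terms of $r$, because $K_r$-minor-free graphs have bounded average degree. For planar graphs it is at most 5. For bounded $d$, enabling is tested in constant time by inspecting all $(d+1)$-tuples. Try each $d$ and orient the edges forward. □

For comparison, [Chrobak and Eppstein 1991] obtain acyclic planar orientations with out-degree 5 sequentially and 6 in parallel, using far fewer processors.

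## 6 Minimal-Cost Solution Graphs

Evaluating unrestricted $(\max,+)$ circuits is P-complete; see [Ganardi et al. 2016]. We show that cost comparison stays hard on very thin planar graphs. We store a circuit computation in the digits of one number, an idea used in [Karloff and Ruzzo 1989]. Here that number is the difference of two costs.

**Theorem 6.1** *Consider acyclic planar AND/OR graphs of treewidth at most three whose start node $s$ is an OR node with two children. Deciding which child a minimal-cost solution graph uses is P-complete under logarithmic-space reductions:*

(a) *for max-cost, with positive integer arc costs in binary;*

(b) *for sum-cost, with all arc costs equal to 1.*

**Proof.** Bottom-up evaluation shows membership in P. For hardness we reduce from monotone circuit value [Goldschlager 1977].

Let the gates be $g_1,\dots,g_m$ in topological order, with output $g_m$. Each gate is a constant, or the AND or OR of two earlier gates. Put $\theta_j=2$ for AND gates and $\theta_j=1$ otherwise.

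**From a circuit to folds.** Let $\varphi_\gamma(x)=\min(x,2\gamma-x)$. Suppose that $x=dw+y$, where $0\le d\le a$ are integers and $0\le y,e\le w/4$. Then
$$\varphi_{aw-w/2}\bigl(\varphi_{aw-e/2}(x)\bigr)=\begin{cases}x&\text{if }d<a,\\ x-w+e&\text{if }d=a.\end{cases}\tag{2}$$
If $d<a$, then $x$ is below both fold points. If $d=a$, the first fold gives $aw-e-y\ge aw-w/2$, and the second gives $(a-1)w+e+y$.

Put $w_j=2\cdot16^{m-j}$. Let $e_j$ be the sum of $w_l$ over all wires from $g_j$ to a gate $g_l$. Start with $x_0$, the sum of $w_j$ over the true constants. For $j=1,\dots,m-1$, apply (2) with $w=w_j$, first for $a=2$ and then for $a=1$. Use $e=e_j$ when $a=\theta_j$, and $e=0$ otherwise.

Before step $j$ the number is $\sum_{l\ge j}d_lw_l$. Here $d_l\le2$ is the value of $g_l$ if it is a constant, and otherwise counts the true wires into $g_l$ from gates before $g_j$.

This follows by induction. Since $2\sum_{l>j}w_l<w_j/4$, formula (2) applies both times. The two applications clear $d_j$, and they add $e_j$ exactly when $d_j\ge\theta_j$, that is, when $g_j$ is true.

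The final number $x$ is therefore even, and the circuit is true exactly when $x\ge2\theta_m$. All fold points are positive integers.

**From folds to a graph.** We build successive pairs of nodes $p,q$ such that $h^*(p)-h^*(q)$ is the current number $x$. In the first pair, $p$ and $q$ have single arcs to separate terminal leaves, with costs $x_0+1$ and $1$. For each fold $\varphi_\gamma$ we add a pair $p',q'$.

(a) Let $p'$ be an OR node with arcs to $p,q$ of costs $\gamma+1$ and $2\gamma+1$. Let $q'$ be an AND node with arcs to $p,q$ of costs $1$ and $\gamma+1$. The new difference is
$$\min(x,\gamma)-\max(x-\gamma,0)=\varphi_\gamma(x).$$

(b) To *double* a node $u$, add an AND node with children $u$ and $u'$, where $u'$ is a new node whose only child is $u$. With unit costs on these three arcs, the AND node has cost $2h^*(u)+3$.

Let $u$ be an OR node with arcs to $p,q$ of costs $1$ and $\gamma+1$, and let $p'$ be its double. Let $q'$ be an AND node with arcs to $p,q$ of costs 2 and 3. The new difference is
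$$2\min(x,\gamma)-x=\varphi_\gamma(x).$$

In both cases, join $s$ to the last $p$ and $q$ by arcs of costs $1$ and $2\theta_m$. There is no tie, and the arc to $q$ is optimal exactly when the circuit is true.

**Unit costs in (b).** Replace each arc of cost 2 by a path of two unit arcs. Replace each arc $(u,v)$ of cost $c\ge3$ by a unit arc to a new AND node. That node has unit arcs to $v$ and to a separate gadget of cost $c-3$.

To build the gadget, track its cost plus 3. This quantity is 3 at a terminal leaf. Adding a single parent raises it by one, and doubling multiplies it by two. So the binary digits of $c$ give a gadget with $O(\log c)$ nodes.

**Planarity and treewidth.** In (a), put the pairs at opposite points of concentric circles, each pair turned by a right angle from the previous one. The four arcs between two pairs fit in their annulus without crossings. Consecutive pairs form bags of size four.

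In (b), each $p'$ is pulled apart radially into the triangle $u,u',p'$. The bags are $\{p,q,u,q'\}$ and $\{u,u',p',q'\}$. Subdividing arcs and attaching chains of edges and triangles preserves planarity and treewidth at most three.

All numbers have $O(m)$ bits, and the construction takes logarithmic space. □

## 7 Summary and Future Work

On explicitly given AND/OR graphs that exclude a fixed minor, cycles do not force solution graphs to be built sequentially. Insisting on minimal cost does, unless P = NC, and it does so already on acyclic planar graphs.

Two questions remain. The processor bounds are polynomials of high degree, and a practical method would need far fewer candidates. Also, Theorem 6.1(a) uses exponentially large costs. We have not determined the parallel complexity of max-cost search on planar graphs with unit costs.

## Appendix: Proof of Lemma 3.3

A *root path* joins a node of a rooted forest to its root. Separators made of root paths go back to [Lipton and Tarjan 1979]. The next two lemmas adapt arguments of [Eppstein 2000; Dujmović, Morin and Wood 2017].

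**Lemma A.1** *A connected graph of Euler genus at most $g$, with any rooted spanning tree, has a tree decomposition in which each bag is a union of at most $2g+3$ root paths.*

**Proof.** We may assume there are at least three nodes. Take a cellular embedding of minimum Euler genus and triangulate it, allowing loops and parallel edges. The duals of the non-tree edges connect all faces, so they contain a spanning tree $T^*$ of the dual. By Euler's formula, at most $g$ edges are used by neither tree.

The bag of a face consists of the root paths of its three corners and of the ends of the unused edges. These bags cover all edges.

Consider a node $v$. If its subtree contains an end of an unused edge, then $v$ is in every bag. Otherwise $v$ is in the bags of the faces incident with its subtree. A closed curve drawn tightly around that subtree visits exactly these faces. It crosses the edge to the parent of $v$ at most once, and otherwise crosses only edges dual to $T^*$. So these faces are connected in $T^*$. □

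**Lemma A.2** *Let $H$ be a torso from Theorem 3.1 with its apex nodes deleted, and let $W_0\subseteq V(H)$. Given a rooted spanning forest of $H[W_0]$ with at most $k$ roots, $H[W_0]$ has a tree decomposition in which each bag is covered by at most $b$ root paths.*

**Proof.** Let $\Omega$ be the set of nodes that $H_0$ shares with the vortices. Form a graph $\Gamma$ from the part of $H_0$ induced by $W_0\cup\Omega$ as follows. In each disc, add the path $x_1\dots x_m$ and a hub adjacent to all $x_j$. Then add a new root, adjacent to the hubs and to the forest roots in $V(H_0)\setminus\Omega$. These last edges number at most $2k$, so $\Gamma$ has Euler genus at most $5k$.

Define a spanning tree of $\Gamma$. The neighbours of the new root have it as parent, and each node of $\Omega$ has its hub as parent. Every other node keeps its forest parent, which is possible because all its edges lie in $H_0$. Each root path contains at most one node of $\Omega$, and its part in $W_0$ lies on a root path of the forest.

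Apply Lemma A.1, obtaining at most $10k+3$ paths per bag. Add $P_j$ to every bag containing $x_j$. This covers the vortex edges. For a vortex node $w$, the set $\{x_j:w\in P_j\}$ is connected in $\Gamma$, so the bags containing $w$ form a subtree. Restrict all bags to $W_0$. Each is then covered by at most $(10k+3)(k+1)=b$ root paths of the forest. □

**Proof of Lemma 3.3.** Form a spanning tree $T'$ of $U[W]$ rooted at $\rho$. On $F$ use a spanning tree of $U[F]$, and let the nodes of $Z$ keep their parents from $T$. A root path of $T'$ never leaves $F$ after entering it. For $v\in Z$, it therefore meets $Z$ exactly in $\mathrm{up}_Z(v)$.

The neighbours of a branch in $B$ lie in one adhesion set. They form a clique of the torso with at most $k$ nodes.

Give each node of $B\cap W$ its nearest proper $T'$-ancestor in $B$ as parent, if there is one. The two nodes are adjacent in $U$ or are neighbours of the same branch. So this defines a forest in the torso. Its roots are either $\rho$ alone or neighbours of the branch containing $\rho$, and hence number at most $k$.

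Apply Lemma A.2 with $W_0=B\cap W$, using one empty bag if this set is empty. Restrict all bags to $Z$. For each resulting bag $Y_0$, choose its lowest node on each covering path that meets it. This gives $R\subseteq Y_0\subseteq\mathrm{up}_Z(R)$ with $|R|\le b$.

For each branch $C'$ meeting $Z$, the clique $N(C')\cap Z$ lies in some bag $Y_0$. Attach to it the leaf bag $(C'\cap Z)\cup Y_0$. We now have a tree decomposition of $U[Z]$.

Finally, replace every bag $X$ by $\mathrm{up}_Z(X)$. A node $w$ now lies in exactly those bags that met the connected set $\{v\in Z:w\in\mathrm{up}_Z(v)\}$. So this is again a tree decomposition. Each $Y_0$ becomes $\mathrm{up}_Z(R)$. An upward path in $Z$ can leave $C'$ only through $N(C')\cap Z$, so the leaf bag of $C'$ becomes $(C'\cap Z)\cup\mathrm{up}_Z(Y_0)$. □
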